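\documentclass[10pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[small]{titlesec}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{notation}[theorem]{Notation}
\newtheorem{assump}{Assumption}
\renewcommand{\theassump}{A\arabic{assump}}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\ind}{\mathbf 1}
\newcommand{\cA}{\mathcal A}
\newcommand{\cC}{\mathcal C}
\newcommand{\cF}{\mathcal F}
\newcommand{\cH}{\mathcal H}
\newcommand{\cL}{\mathcal L}
\newcommand{\cM}{\mathcal M}
\newcommand{\cW}{\mathcal W}
\newcommand{\dd}{\mathrm d}

\begin{document}
\title{Strong uniform convergence of graph Laplacians on compact manifolds: necessary and sufficient conditions on the kernel}
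\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Take $n$ independent points on a compact $d$-dimensional submanifold of $\R^m$ and weight the edges between them by a kernel $K$. Gu\'erin, Nguyen and Tran gave an almost sure uniform rate for the convergence of the graph Laplacian to a weighted Laplace-Beltrami operator when $K$ has bounded variation. We determine all the Borel kernels for which this rate holds uniformly over the vertices. The criterion consists of a tail condition and of a series test on the level sets of $aK(a)$. It requires neither regularity nor boundedness, and it has two critical integrability exponents: $d+4$ for a monotone singularity at the origin and $2d+6$ for a singularity elsewhere. When the test fails, the Laplacian diverges on every manifold for some admissible bandwidths. For the supremum over the whole manifold, we obtain a necessary and sufficient condition within a class of kernels strictly larger than that of bounded variation. The proofs rest on a pathwise two-sided comparison between the error and the largest contribution of a single edge.
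\end{abstract}

\noindent\textit{MSC2020 subject classifications:} 60F15, 05C81, 62G05.

\medskip
\noindent\textit{Key words and phrases:} graph Laplacian, Laplace-Beltrami operator, singular kernel, strong limit theorem, series test.

\section{Introduction}

Fix $d\ge1$. Throughout, $\cM\subset\R^m$ is a smooth submanifold of dimension $d$, compact and without boundary. Its volume measure is $\mu$, and $\|\cdot\|$ is the Euclidean norm. The points $X_1,X_2,\dots$ are independent with law $p\,\dd\mu$, where $p\in\cC^2(\cM)$. By a \emph{kernel} we mean any Borel function $K:(0,\infty)\to[0,\infty)$ such that
\[
c_0=c_0(K):=\frac{S_{d-1}}{d}\int_0^\infty K(a)a^{d+1}\dd a<\infty,
\]
where $S_{d-1}$ is the area of the unit sphere of $\R^d$. We put $K(0)=0$. The graph Laplacian with bandwidth $h$, and its expected limit, are
\begin{align*}
\cA_{h,n}(f)(x)&:=\frac1{nh^{d+2}}\sum_{i=1}^nK\Big(\frac{\|x-X_i\|}{h}\Big)\big(f(X_i)-f(x)\big),\\
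\cA(f)&:=c_0\Big(\langle\nabla_\cM p,\nabla_\cM f\rangle+\frac12\,p\,\Delta_\cM f\Big).
\end{align*}
The first operator generates a continuous time random walk on the vertices $X_1,\dots,X_n$. A deterministic sequence $(h_n)$ is called \emph{admissible} if
\[
h_n\to0\qquad\text{and}\qquad r_n:=\sqrt{\frac{\log h_n^{-1}}{nh_n^{d+2}}}\to0 .
\]

Gu\'erin, Nguyen and Tran \cite[Th.~1.1]{GNT} assume that $K$ has bounded variation on $[0,\infty)$, vanishes at infinity, and has a variation function $H$ with $\int_0^\infty a^{d+3}\dd H(a)<\infty$. They conclude that for every admissible sequence, almost surely, for all $f\in\cC^3(\cM)$,
\begin{equation}\label{eq:GNT}
\sup_{x\in\cM}|\cA_{h_n,n}(f)(x)-\cA(f)(x)|=O(r_n+h_n).
\end{equation}
In this article we ask which kernels have such a property. We first consider the error on the state space of the walk,
\[
D_n(f):=\max_{1\le j\le n}|\cA_{h_n,n}(f)(X_j)-\cA(f)(X_j)|,
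\]
for which we give a complete answer. Set
\[
g(a):=aK(a),\qquad E_t:=\{a>0:\ g(a)>t\},\qquad \nu(\dd a):=a^{d-1}\dd a,
\]
and, for a Borel set $E\subset(0,\infty)$ and a real number $N\ge1$,
\[
\Phi(E,N):=\sum_{l\in\mathbb Z}\min\big(2^{ld},\,N\nu(E\cap I_l)\big),\qquad I_l:=[2^l,2^{l+1}).
\]
Up to constants, $\Phi(E,N)$ is the largest measure that can be covered by $N$ dilates of $E$ with ratios in $[1,4]$ (Lemma \ref{lem:cover}). The first assumption below concerns the tail of $K$ and depends on an order $k\in\{1,2\}$. The second concerns its singularities.

\begin{assump}[order $k$]\label{A1}
$K(a)=O(a^{-d-2-k})$ as $a\to\infty$, and
\[
\int_1^\infty K(a)a^{d+1+k}\dd a<\infty.
\]
\end{assump}

\begin{assump}\label{A2}
The series $\sum_{u\ge1}\theta_u$ converges, where
\[
\theta_u:=\frac{2^{(d+4)u}}{u^{d+2}}\,\Phi(E_{2^u},N_u),\qquad N_u:=\frac{2^{(d+2)u}}{u^{d+1}}.
\]
\end{assump}

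\begin{theorem}[Main theorem]\label{th:main}
Let $K$ be a kernel and $k\in\{1,2\}$. The following are equivalent.
\begin{itemize}
\item[i.] For every $\cM$ of dimension $d$ (in any $\R^m$), every density $p\in\cC^{k+1}(\cM)$ and every admissible $(h_n)$, almost surely, for all $f\in\cC^{k+2}(\cM)$,
\begin{equation}\label{eq:rate}
D_n(f)=O\big(r_n+h_n^k\big).
\end{equation}
\item[ii.] $K$ satisfies Assumption \ref{A1} of order $k$ and Assumption \ref{A2}.
\end{itemize}
In this case \eqref{eq:rate} holds uniformly on the unit ball of $\cC^{k+2}(\cM)$, with a deterministic constant for $n$ large enough.
\end{theorem}

The case $k=1$ is the setting of \eqref{eq:GNT}. The case $k=2$ gives the rate $(\log n/n)^{2/(d+6)}$ for $h_n=(\log n/n)^{1/(d+6)}$.

Assumption \ref{A2} lies between two moment conditions. Under \ref{A1}, Lemma \ref{lem:moments} shows that
\begin{equation}\label{eq:sandwich}
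\int_{E_2}\frac{g^{2d+6}}{(\log g)^{2d+3}}\,\dd\nu<\infty
\ \Longrightarrow\ \text{\ref{A2}}\ \Longrightarrow\
\int_{E_2}\frac{g^{d+4}}{(\log g)^{d+2}}\,\dd\nu<\infty .
\end{equation}
The second implication is an equivalence if $K$ is non-increasing, and the first one is an equivalence if $g$ is bounded near $0$. Here are three examples, for either value of $k$.
\begin{itemize}
\item Every bounded Borel kernel with bounded support satisfies \textit{i}.
\item The kernel $a^{-s}\ind_{a\le1}$, with $0<s<d+2$, satisfies \textit{i} if and only if $s\le1+\frac d{d+4}$.
\item The kernel $|a-\frac12|^{-s}\ind_{a\le1,\,a\neq1/2}$, with $0<s<1$, satisfies \textit{i} if and only if $s\le\frac1{2d+6}$.
\end{itemize}

Between the vertices, some regularity of $K$ cannot be avoided (Remark \ref{rem:rough}). We say that $K$ has \emph{tempered variation} if, for some $A>0$ and all large $T$, its total variation on $[1/T,T]$ is at most $T^A$.

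\begin{theorem}\label{th:sup}
Let $K$ be a kernel of tempered variation and $k\in\{1,2\}$. Statement i of Theorem \ref{th:main} holds with $\sup_{x\in\cM}|\cA_{h_n,n}(f)(x)-\cA(f)(x)|$ in place of $D_n(f)$ if and only if $K$ satisfies Assumption \ref{A1} of order $k$ and $\sup_{a>0}aK(a)<\infty$.
\end{theorem}

The kernels of \cite{GNT} satisfy $K(a)\le H(\infty)-H(a)$. Hence they are bounded and satisfy \ref{A1} of order $1$, so Theorem \ref{th:sup} contains \eqref{eq:GNT}. It also covers, for instance, $a^{-1}\ind_{a\le1}$ and $(1+\sin(1/a))\ind_{a\le1}$. For the supremum over $\cM$, we do not give a characterization outside the class of tempered variation.

Before \cite{GNT}, the almost sure uniform rate $r_n$ was obtained by Gin\'e and Koltchinskii \cite{GK} for the Gaussian kernel and uniform samples. Hein, Audibert and von Luxburg \cite{HAL} treat twice differentiable kernels with exponential decay, and Ting, Huang and Jordan \cite{THJ} treat compactly supported kernels of bounded variation. Calder and Garc\'ia Trillos \cite[Th.~3.3]{CGT} bound the maximum over the vertices for non-increasing kernels that are Lipschitz on their support $[0,1]$. A bias of order $h^2$ is known for smooth kernels: see Singer \cite{Singer}, and Cheng, Tan and Wu \cite{CTW} for nearest neighbor bandwidths. Bae and Polonik \cite{BP} give finite sample bounds for the Gaussian kernel. For density estimation on manifolds, Wu and Wu \cite{WW} allow Riemann integrable kernels. All these kernels are bounded, and the conditions imposed on them are sufficient ones. Singular weights $a^{-s}$ are classical in interpolation and regression \cite{Shepard,BRT}, but we know of no earlier necessary and sufficient condition on the kernel of a graph Laplacian.

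The same series test decides whether there is any convergence at all. Consider the weaker tail condition
\begin{equation}\label{eq:tail}
\lim_{a\to\infty}a^{d+2}K(a)=0,
\end{equation}
and let $\iota^1,\dots,\iota^m$ be the coordinate functions of $\R^m$ restricted to $\cM$.

\begin{corollary}\label{cor:cons}
The property that almost surely $D_n(f)\to0$ for all $f\in\cC^3(\cM)$ holds for all $\cM$, all $p\in\cC^2(\cM)$ and all admissible $(h_n)$ if and only if $K$ satisfies \eqref{eq:tail} and \ref{A2}. If \eqref{eq:tail} holds and \ref{A2} fails, then for every $\cM$ and $p$ there is an admissible sequence such that
\begin{equation}\label{eq:div}
\limsup_{n\to\infty}\ \max_{\alpha\le m}D_n(\iota^\alpha)=\infty\qquad\text{a.s.}
\end{equation}
\end{corollary}

These results come from a description of the error for each kernel and each bandwidth sequence. Under \eqref{eq:tail}, fix $R\ge1$ such that $a^{d+2}K(a)\le1$ for $a\ge R$, and put
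\[
\beta_k(h):=\int_0^\infty(1\wedge ha)^kK(a)a^{d+1}\dd a+\sup_{a\ge R}\,(1\wedge ha)^kK(a)a^{d+2}.
\]
Then $\beta_k(h)\to0$ as $h\to0$, and $\beta_k(h)=O(h^k)$ under \ref{A1}. The contribution of one edge, and the largest such contribution, are
\[
T_{ij}(f):=\frac{K(\|X_i-X_j\|/h_n)}{nh_n^{d+2}}\big(f(X_i)-f(X_j)\big),\qquad B_n(f):=\max_{i,j\le n}|T_{ij}(f)|.
\]

\begin{theorem}\label{th:edge}
Let $k\in\{1,2\}$ and $p\in\cC^{k+1}(\cM)$, and let $(h_n)$ be admissible. Assume \eqref{eq:tail} and $\int g^q\dd\nu<\infty$ for some $q>2$. There is a constant $C$ such that almost surely, for $n$ large enough and all $f\in\cC^{k+2}(\cM)$,
\begin{equation}\label{eq:two}
C^{-1}B_n(f)-C\varepsilon_n\|f\|_{\cC^{k+2}}\le D_n(f)\le CB_n(f)+C\varepsilon_n\|f\|_{\cC^{k+2}},
\end{equation}
where $\varepsilon_n:=s_n+\beta_k(h_n)$ and $s_n:=\sqrt{\log n/(nh_n^{d+2})}$.

If moreover \ref{A1} of order $k$ holds, put $\bar t_n:=nh_n^{d+1}(r_n+h_n^k)$. Then \eqref{eq:rate} holds almost surely for all $f\in\cC^{k+2}(\cM)$ if and only if, for some $\lambda>0$,
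\begin{equation}\label{eq:seq}
\sum_{b}4^b\,\nu\Big(\bigcup_{2^b<n\le2^{b+1}}h_nE_{\lambda\bar t_n}\Big)<\infty .
\end{equation}
\end{theorem}

Section \ref{sec:outline} reduces these statements to six propositions. Section \ref{sec:geo} constructs the charts used in Section \ref{sec:bias} to control the bias. Section \ref{sec:random} treats the random terms and completes the proof of \eqref{eq:two}. Section \ref{sec:test} establishes the series test, and Section \ref{sec:tails} shows that the tail conditions are necessary.

\begin{notation}
The positive constants $c,C$ may change from line to line. They may depend on $\cM,p,K,k,q$, but not on $n,h,x,f$. The norm $\|f\|_{\cC^j}$ is the infimum, over the $\cC^j$ extensions of $f$ to $\R^m$, of the largest supremum norm of their derivatives of order at most $j$. We write $hE=\{ha:a\in E\}$ and $S_n(\varphi):=\sum_{i\le n}\varphi(X_i)-n\int\varphi\,p\,\dd\mu$. Finitely many terms of a sequence or series are ignored when convenient.
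\end{notation}

\section{Outline of the proofs}\label{sec:outline}

Let $(h_n)$ be admissible. If $h_n\le n^{-1/(d+7)}$, then $s_n\le\sqrt{d+7}\,r_n$. Otherwise $s_n^2/h_n^4\le n^{-1/(d+7)}\log n$. Thus
\begin{equation}\label{eq:sn}
s_n\le C(r_n+h_n^2).
\end{equation}
In particular $nh_n^{d+2}\ge\log n$ for large $n$. We truncate $g$ at the level $\tau_n:=\sqrt{nh_n^d/\log n}$, which for large $n$ satisfies
\begin{equation}\label{eq:tau}
\tau_n\ge n^{1/(d+3)},\qquad \tau_n^{-1}=h_ns_n,\qquad \tau_n\log n=\sqrt{nh_n^d\log n}=nh_n^{d+1}s_n .
\end{equation}

Under \eqref{eq:tail} we have $g(a)\le a^{-d-1}$ for $a\ge R$, so $E_t\subset(0,R)$ for all $t\ge1$. Let $c_1$ be the radius given by Lemma \ref{lem:chart}. For large $n$,
\[
K=K_n+K\ind_{E_{\tau_n}}+K\ind_{[c_1/h_n,\infty)},\qquad K_n(a):=K(a)\ind_{\{a<c_1/h_n,\ g(a)\le\tau_n\}} .
\]
An edge $\{i,j\}$ is called \emph{light}, \emph{heavy} or \emph{far} according to which of these three regions contains $\|X_i-X_j\|/h_n$. The operator splits in the same way:
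\begin{equation}\label{eq:split}
\cA_{h_n,n}=\cL_n+\cH_n+\cF_n .
\end{equation}
For $a\ge c_1/h_n\ge R$ we have $h_n^{-d-2}K(a)\le C\beta_k(h_n)$. Hence each of the $n$ terms of $\cF_n(f)(x)$ is at most $C\|f\|_\infty\beta_k(h_n)/n$ in absolute value, and
\begin{equation}\label{eq:far}
\sup_{x\in\cM}|\cF_n(f)(x)|\le C\|f\|_\infty\,\beta_k(h_n).
\end{equation}

For a fixed point $x$, let $\bar\cL_n(f)(x):=\E[\cL_n(f)(x)]$. The next three propositions hold under the hypotheses of \eqref{eq:two}. These imply $\int g^2\dd\nu<\infty$, by H\"older's inequality on $(0,R)$.

\begin{proposition}[Bias]\label{prop:bias}
For large $n$ and all $f\in\cC^{k+2}(\cM)$,
\[
\sup_{x\in\cM}|\bar\cL_n(f)(x)-\cA(f)(x)|\le C\varepsilon_n\|f\|_{\cC^{k+2}}.
\]
\end{proposition}

\begin{proposition}[Light edges]\label{prop:light}
Almost surely, for large $n$ and all $f\in\cC^{k+2}(\cM)$,
\[
\max_{j\le n}|\cL_n(f)(X_j)-\bar\cL_n(f)(X_j)|\le C\varepsilon_n\|f\|_{\cC^{k+2}}.
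\]
If $g$ is bounded and $K$ has tempered variation, the maximum can be replaced by the supremum over $\cM$.
\end{proposition}

\begin{proposition}[Heavy edges]\label{prop:heavy}
Let $B_n^*(f)$ be the maximum of $|T_{ij}(f)|$ over heavy edges, or $0$ if there is none. There is an integer $s$ such that almost surely, for large $n$ and all functions $f$,
\[
s^{-1}B_n^*(f)\le\max_{j\le n}|\cH_n(f)(X_j)|\le sB_n^*(f).
\]
\end{proposition}

A light edge has $|T_{ij}(f)|\le C\|f\|_{\cC^1}\tau_n/(nh_n^{d+1})\le C\|f\|_{\cC^1}s_n$, and far edges were bounded above. So $0\le B_n(f)-B_n^*(f)\le C\varepsilon_n\|f\|_{\cC^1}$. Together with \eqref{eq:split}, \eqref{eq:far} and the three propositions, this proves \eqref{eq:two}.

It remains to study $G_n:=\max_{i<j\le n}g(\|X_i-X_j\|/h_n)$, because
\begin{equation}\label{eq:BG}
B_n(f)\le C\|f\|_{\cC^1}\frac{G_n}{nh_n^{d+1}}\qquad\text{and}\qquad\frac{G_n}{nh_n^{d+1}}\le\sum_{\alpha=1}^mB_n(\iota^\alpha).
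\end{equation}

\begin{proposition}[Zero-one law]\label{prop:01}
Assume \eqref{eq:tail}. Let $h_n\to0$, $t_n\ge1$ and $A_b:=\bigcup_{2^b<n\le2^{b+1}}h_nE_{t_n}$. The probability that $G_n>t_n$ infinitely often is $0$ if $\sum_b4^b\nu(A_b)<\infty$, and is $1$ otherwise.
\end{proposition}

\begin{proposition}[Series test]\label{prop:test}
Assume \eqref{eq:tail}, and fix $\cM$ and $p$.
\begin{itemize}
\item[i.] If \ref{A2} holds, then for every admissible sequence, almost surely $G_n\le Cnh_n^{d+1}s_n$ for large $n$.
\item[ii.] If \ref{A2} fails, then \eqref{eq:div} holds for some admissible sequence.
\end{itemize}
\end{proposition}

\begin{proposition}[Tails]\label{prop:tails}
Statement i of Theorem \ref{th:main} implies \ref{A1} of order $k$. The convergence property of Corollary \ref{cor:cons}, for all $\cM$, $p$ and admissible $(h_n)$, implies \eqref{eq:tail}.
\end{proposition}

\begin{proof}[Proof of the results of the introduction]
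Suppose that \eqref{eq:tail} and \ref{A2} hold. By Lemma \ref{lem:moments}, $\int g^3\dd\nu<\infty$. Then \eqref{eq:two}, \eqref{eq:BG} and Proposition \ref{prop:test}.i give, almost surely for large $n$,
\[
D_n(f)\le C\big(s_n+\beta_k(h_n)\big)\|f\|_{\cC^{k+2}}\qquad\text{for all }f\in\cC^{k+2}(\cM).
\]
By \eqref{eq:sn}, this proves sufficiency in Theorem \ref{th:main} and in Corollary \ref{cor:cons}. Necessity and \eqref{eq:div} follow from Propositions \ref{prop:tails} and \ref{prop:test}.ii.

In the last part of Theorem \ref{th:edge}, we have $\varepsilon_n=O(r_n+h_n^k)$ and $\bar t_n\to\infty$. By \eqref{eq:two} and \eqref{eq:BG}, the event that \eqref{eq:rate} holds for all $f$ coincides, up to a null set, with $\{G_n=O(\bar t_n)\}$. Proposition \ref{prop:01} with $t_n=\lambda\bar t_n$, for $\lambda=1,2,\dots$, gives the criterion \eqref{eq:seq}.

We turn to Theorem \ref{th:sup}. If \ref{A1} holds and $g$ is bounded, then $\int g^3\dd\nu<\infty$ and $\cH_n=0$ for large $n$. The rate follows from \eqref{eq:sn}, \eqref{eq:far} and Propositions \ref{prop:bias} and \ref{prop:light}. Conversely, the rate on $\cM$ implies the rate on the vertices, hence \ref{A1}. Since $K$ is locally bounded on $(0,\infty)$, if $g$ is unbounded there are $a_l\to0$ with $g(a_l)\to\infty$. Fix $n$ and take $x_l\in\cM$ with $\|x_l-X_1\|=h_na_l$. In the vector $(\cA_{h_n,n}(\iota^\alpha)(x_l))_{\alpha\le m}$, the term $i=1$ has norm $g(a_l)/(nh_n^{d+1})\to\infty$. The other terms stay bounded, since the $X_i$ are almost surely distinct. So for every $n$ the supremum is infinite for some coordinate function, a contradiction.
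\end{proof}

\section{Some geometric tools}\label{sec:geo}

In normal coordinates the Euclidean distance to the origin of the chart is only approximately radial, and bounded variation is used in \cite{GNT} to control the discrepancy. We work in charts where this distance is exactly radial. Their existence is a form of the Morse lemma.

\begin{lemma}\label{lem:chart}
There are $c_1\in(0,1/2]$ and diffeomorphisms $\Psi_x$, $x\in\cM$, from $\{v\in\R^d:\|v\|<2c_1\}$ onto $\{y\in\cM:\|y-x\|<2c_1\}$, whose derivatives of each order are bounded uniformly in $x$, such that:
\begin{itemize}
\item[i.] $\|\Psi_x(v)-x\|=\|v\|$;
\item[ii.] the density $J_x$ of $\mu$ in this chart satisfies $J_x(0)=1$, $J_x'(0)=0$ and $\frac12\le J_x\le2$;
\item[iii.] $\Delta_\cM f(x)=\Delta(f\circ\Psi_x)(0)$ and
\[
\langle\nabla_\cM f,\nabla_\cM p\rangle(x)=\langle\nabla(f\circ\Psi_x)(0),\nabla(p\circ\Psi_x)(0)\rangle.
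\]
\end{itemize}
\end{lemma}

\begin{proof}
Identify $T_x\cM$ isometrically with $\R^d$. By compactness, in a ball around $x$ whose radius does not depend on $x$, the manifold is a graph $\Gamma(z)=x+z+Q(z)$. Here $z\in T_x\cM$, $Q(z)\perp T_x\cM$, $Q(0)=0$, $Q'(0)=0$, and the derivatives of $Q$ are bounded uniformly in $x$. Write $Q(z)=L(z)z$, where $L(z)=\int_0^1Q'(tz)\dd t=O(\|z\|)$, and set
\[
\Theta(z):=\big(I+L(z)^\top L(z)\big)^{1/2}z .
\]
This map is smooth, $\|\Theta(z)\|^2=\|z\|^2+\|Q(z)\|^2=\|\Gamma(z)-x\|^2$, and $\Theta'(z)=I+O(\|z\|^2)$. By the inverse function theorem, $\Theta$ has an inverse with uniformly bounded derivatives on a ball of fixed radius. For $c_1$ small, $\Psi_x:=\Gamma\circ\Theta^{-1}$ has the stated range and satisfies \textit{i}.

Since $\Gamma'^\top\Gamma'=I+Q'^\top Q'$, the metric in this chart is $\Psi_x'(v)^\top\Psi_x'(v)=I+O(\|v\|^2)$. This gives \textit{ii}, after decreasing $c_1$. As the metric equals $I$ at $0$ and its first derivatives vanish there, the coordinate formulas for $\nabla_\cM$ and $\Delta_\cM$ give \textit{iii}.
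\end{proof}

By polar coordinates, for every $x\in\cM$ and every Borel $\psi\ge0$ vanishing on $[2c_1,\infty)$,
\begin{equation}\label{eq:radial}
\frac{S_{d-1}}2\int\psi\,\dd\nu\le\int_\cM\psi(\|y-x\|)\,\mu(\dd y)\le2S_{d-1}\int\psi\,\dd\nu .
\end{equation}

\section{Approximation of $\cA$ by the truncated kernel operator}\label{sec:bias}

\begin{proof}[Proof of Proposition \ref{prop:bias}]
Write $h=h_n$, $F=f\circ\Psi_x-f(x)$ and $P=(p\circ\Psi_x)J_x$. Expand $F$ to order $k+1$ and $P$ to order $k$ at the origin. Since $F(0)=0$, the product $FP$ is a polynomial of degree at most $k+1\le3$ without constant term, up to an error bounded by $C\|f\|_{\cC^{k+2}}\|v\|^{k+2}$. The terms of odd degree have mean zero on spheres, and the term of degree two is
\[
\langle\nabla F(0),v\rangle\langle\nabla P(0),v\rangle+\tfrac12P(0)F''(0)(v,v).
\]
Put $\Lambda f:=\langle\nabla_\cM p,\nabla_\cM f\rangle+\frac12p\Delta_\cM f$. By Lemma \ref{lem:chart}, the mean of $FP$ on the sphere of radius $\rho<c_1$ is therefore
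\[
\frac{\rho^2}d\Lambda f(x)+O\big(\|f\|_{\cC^{k+2}}\,\rho^{k+2}\big),
\]
uniformly in $x$. By Lemma \ref{lem:chart}.i, $\bar\cL_n(f)(x)=h^{-d-2}\int K_n(\|v\|/h)F(v)P(v)\dd v$. This integral converges absolutely because $aK_n(a)\le\tau_n$. Integrating over the radius gives
\begin{align*}
|\bar\cL_n(f)(x)-c_0(K_n)\Lambda f(x)|&\le C\|f\|_{\cC^{k+2}}\int_0^{c_1/h}(ha)^kK(a)a^{d+1}\dd a\\
&\le C\|f\|_{\cC^{k+2}}\,\beta_k(h).
\end{align*}
Finally, $E_{\tau_n}\subset(0,R)$ and $K(a)a^{d+1}\dd a=ag(a)\nu(\dd a)$, so
\[
0\le c_0-c_0(K_n)\le\frac{CR}{\tau_n}\int g^2\dd\nu+C\int_{c_1/h}^\infty K(a)a^{d+1}\dd a\le C\varepsilon_n
\]
by \eqref{eq:tau}. Since $\cA=c_0\Lambda$, the proposition follows.
\end{proof}

\section{Control of the random operators}\label{sec:random}

We prove Proposition \ref{prop:light} in three steps, and then Proposition \ref{prop:heavy}. In this section $h=h_n$ and $n$ is large.

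\subsection{Step I: removing the test function}

As in \cite{GK,GNT}, a Taylor expansion replaces $f$ by finitely many functions. Let $\cW$ consist of the monomials on $\R^m$ of degree $1$ to $k+1$ and of $w_*(z):=\|z\|^{k+2}$. On the unit ball, each $w\in\cW$ is Lipschitz and satisfies $|w(z)|\le\|z\|$. Put
\[
\varphi_x^w(y):=\frac1hK_n\Big(\frac{\|y-x\|}h\Big)w(y-x),\qquad Z_n(x):=\frac1{nh^{d+1}}\max_{w\in\cW}|S_n(\varphi_x^w)| .
\]
Expand an extension of $f$ to order $k+1$ at $x$. The coefficients are bounded by $C\|f\|_{\cC^{k+2}}$, and the remainder by $C\|f\|_{\cC^{k+2}}w_*(y-x)$. To handle the remainder, note that
\begin{equation}\label{eq:dom}
|\psi|\le\varphi\quad\Longrightarrow\quad|S_n(\psi)|\le|S_n(\varphi)|+2n\E[\varphi(X_1)] .
\end{equation}
By \eqref{eq:radial}, $h^{-d-1}\E[\varphi_x^{w_*}(X_1)]\le C\beta_k(h)$. Hence, for all $x$ and $f$,
\[
|\cL_n(f)(x)-\bar\cL_n(f)(x)|\le C\|f\|_{\cC^{k+2}}\big(Z_n(x)+\beta_k(h)\big).
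\]
It suffices to bound $Z_n$ by $Cs_n$.

\subsection{Step II: the vertices}

Suppose that $|\varphi|\le\tau_n$ and $\E[\varphi(X_1)^2]\le Ch^d$. Bernstein's inequality (Lemma \ref{lem:bern}) and \eqref{eq:tau} give, for each $\gamma>0$, a constant $C_\gamma$ such that
\begin{equation}\label{eq:bern}
\P\big(|S_{n'}(\varphi)|>C_\gamma nh^{d+1}s_n\big)\le2n^{-\gamma}\qquad\text{for each }n'\le n.
\end{equation}
This applies to $\varphi_x^w$, since $|\varphi_x^w|\le\tau_n$ and $\E[\varphi_x^w(X_1)^2]\le Ch^d\int g^2\dd\nu$ by \eqref{eq:radial}.

We have $\varphi_x^w(x)=0$. So, conditionally on $X_j=x$, the variable $S_n(\varphi_x^w)$ has the law of $S_{n-1}(\varphi_x^w)$ shifted by a constant of size at most $\tau_n$. Take $\gamma=3$ and sum \eqref{eq:bern} over $j\le n$ and $w\in\cW$. By the Borel-Cantelli lemma, almost surely $\max_{j\le n}Z_n(X_j)\le Cs_n$ for large $n$.

\subsection{Step III: the whole manifold}

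Assume now that $g$ is bounded and that $K$ has tempered variation with exponent $A$. Let $V(a)$ be the variation of $g$ on $[1/n,a]$, so that $V(n)\le Cn^{A+1}$. Set $\delta:=n^{-A-d-2}$ and choose a $\delta h$-net of $\cM$. Since $h\ge1/n$, it can be taken with at most $n^C$ points.

Let $x'$ be a point of the net, $\|x-x'\|\le\delta h$ and $a:=\|y-x'\|/h$. For $0<\|y-x\|<c_1$ we have $\varphi^w_x(y)=g(\|y-x\|/h)\,e(y-x)$, where $e(z):=w(z)/\|z\|$. On the punctured unit ball, $|e|\le1$ and $|e(z)-e(z')|\le C\|z-z'\|/\|z'\|$. Therefore $|\varphi_x^w(y)-\varphi_{x'}^w(y)|\le U_{x'}(y)$, where $U_{x'}(y)$ is defined as follows:
\begin{itemize}
\item it is $2\|g\|_\infty$ if $a\le2/n$ or $|a-c_1/h|\le\delta$;
\item it is $\min\big(2\|g\|_\infty,\,V(a+\delta)-V(a-\delta)+Cn\delta\big)$ if $2/n<a<c_1/h-\delta$;
\item it is $0$ if $a>c_1/h+\delta$.
\end{itemize}
The integral of $V(a+\delta)-V(a-\delta)$ over the middle range is at most $2\delta V(n)$. Thus \eqref{eq:radial} gives
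\[
\E[U_{x'}(X_1)]\le Ch^d\big(n^{-d}+\delta n^{d-1}V(n)+\delta n^{d+1}\big)\le Ch^d/n .
\]
So \eqref{eq:bern} applies to $U_{x'}$ as well as to $\varphi^w_{x'}$. By \eqref{eq:dom},
\[
|S_n(\varphi_x^w)|\le|S_n(\varphi_{x'}^w)|+|S_n(U_{x'})|+C .
\]
For $\gamma$ large, a union bound over the net and the Borel-Cantelli lemma give $\sup_xZ_n(x)\le Cs_n$ for large $n$, almost surely. This completes the proof of Proposition \ref{prop:light}.\hfill$\Box$

\begin{remark}\label{rem:rough}
The rate on the whole manifold fails for some bounded Borel kernels. Let $K=\ind_O$, where $O$ is a dense open subset of $(0,1)$ of Lebesgue measure less than $1$. For $h<c_1$, Lemma \ref{lem:chart} shows that the points $x$ such that $\|x-X_i\|/h\in O\cup(1,\infty)$ for all $i\le n$ form a dense open subset of $\cM$. On this set $\cA_{h,n}(f)$ equals the Laplacian built from $\ind_{(0,1]}$. The latter converges uniformly to $c_0(\ind_{(0,1]})\Lambda f$, and $c_0(\ind_{(0,1]})>c_0(K)$. So the error on $\cM$ does not tend to $0$ unless $\Lambda f\equiv0$.

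On the other hand, let $k=1$ and $\min p>0$. A union bound over an $h_n/2$-net shows that almost surely, for large $n$, every $x\in\cM$ is within $h_n$ of a vertex. Since $\cA(f)$ is Lipschitz, assigning to $x$ the value of $\cA_{h_n,n}(f)$ at its nearest vertex gives the rate $r_n+h_n$ uniformly on $\cM$, for every kernel satisfying \ref{A1} and \ref{A2}.
\end{remark}

\subsection{Proof of Proposition \ref{prop:heavy}}

Isolating a sparse set of large entries is a familiar device for heavy-tailed random matrices, see \cite{ABP}. Here we also have to exclude cancellations between heavy edges.

By \eqref{eq:radial} and Markov's inequality,
\[
\pi_n:=\sup_{x\in\cM}\P\big(\|x-X_1\|/h\in E_{\tau_n}\big)\le Ch^d\tau_n^{-q}.
\]
By \eqref{eq:tau}, $n\pi_n\le C\tau_n^{2-q}\log n\le n^{-\kappa}$ for large $n$, where $\kappa:=(q-2)/(d+4)$. Let $s:=\lceil3/\kappa\rceil$. Consider a tree on $s+1$ of the indices $1,\dots,n$. Integrating out its leaves one at a time shows that all its edges are heavy with probability at most $\pi_n^s$. There are at most $Cn^{s+1}$ such trees. So the graph of heavy edges has a component with more than $s$ vertices with probability at most $Cn^{1-\kappa s}\le Cn^{-2}$. Almost surely, for large $n$, all its components thus have at most $s$ vertices. This gives the upper bound.

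For the lower bound, suppose that $B_n^*(f)>0$ is attained on the heavy edge $\{i_0,j_0\}$, with $f(X_{i_0})<f(X_{j_0})$. Let $\mathcal S$ be the set of indices $j$ in the component of this edge such that $f(X_j)\ge f(X_{j_0})$. Since $T_{ij}=-T_{ji}$, the edges inside $\mathcal S$ cancel:
\[
\sum_{j\in\mathcal S}\cH_n(f)(X_j)=\sum_{\substack{j\in\mathcal S,\ i\notin\mathcal S\\ \{i,j\}\text{ heavy}}}T_{ij}(f).
\]
Every term on the right is nonpositive, and one of them equals $-B_n^*(f)$. As $\mathcal S$ has at most $s$ elements, $|\cH_n(f)(X_j)|\ge B_n^*(f)/s$ for some $j\in\mathcal S$.\hfill$\Box$

\section{The largest edge and the series test}\label{sec:test}

\subsection{Proof of Proposition \ref{prop:01}}

Let $c_2$ be as in Lemma \ref{lem:pair}. Since $E_{t_n}\subset(0,R)$, we have $A_b\subset(0,c_2)$ for large $b$. If $G_n>t_n$ for some $n\in(2^b,2^{b+1}]$, then two of the first $2^{b+1}$ points have their distance in $A_b$. By Lemma \ref{lem:pair} this has probability at most $C4^b\nu(A_b)$, which settles the convergent case.

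Conversely, consider the event that two points with indices in $(2^{b-1},2^b]$ have their distance in $A_b$. It implies $G_n>t_n$ for some $n\in(2^b,2^{b+1}]$. These events are independent as $b$ varies, and their probabilities are at least $c\min(1,4^b\nu(A_b))$. The second Borel-Cantelli lemma settles the divergent case.\hfill$\Box$

\subsection{Proof of Proposition \ref{prop:test}.i}

For $n\in(2^b,2^{b+1}]$, let $u=u(n)$ be the integer such that
\[
4^{u-1}<2^bb\,h_n^d\le4^u,
\]
and set $t_n:=2^{u(n)}$. Then $t_n$ is of order $\sqrt{nh_n^d\log n}=nh_n^{d+1}s_n$, and tends to infinity. By Proposition \ref{prop:01}, it is enough to prove that $\sum_b4^b\nu(A_b)<\infty$.

We first determine which pairs $(b,u)$ occur for large $n$. From $h_n\le1$ we get $u\le2b$. From $h_n^{d+2}\ge\log n/n$ we get $4^u\ge c(2^bb^{d+1})^{2/(d+2)}$. Hence
\begin{equation}\label{eq:bu}
1/b\le2/u\qquad\text{and}\qquad2^b\le CN_u .
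\end{equation}
A given pair $(b,u)$ corresponds to at most $2^b$ values of $n$. Their bandwidths lie in $[\eta/4,\eta]$, where $\eta^d:=4^u/(2^bb)$. By Lemma \ref{lem:cover} and \eqref{eq:bu}, their contribution to $4^b\nu(A_b)$ is at most
\[
C4^b\eta^d\,\Phi(E_{2^u},2^b)\le C\,2^b\,\frac{4^u}u\,\Phi(E_{2^u},N_u).
\]
For fixed $u$, the sum of this bound over all $b$ with $2^b\le CN_u$ is at most $CN_u4^uu^{-1}\Phi(E_{2^u},N_u)=C\theta_u$. This is summable by \ref{A2}.\hfill$\Box$

\subsection{Proof of Proposition \ref{prop:test}.ii}

\paragraph{First case: $\int g^3\dd\nu=\infty$.}
We compare two consecutive sample sizes, as in the converse of the strong law of large numbers. For $n\in(2^b,2^{b+1}]$ let $h_n:=\eta_b:=2^{-b/(d+3)}$. This sequence is admissible. Put $y_b:=b\,2^{2b/(d+3)}$.

Suppose that $4^b\eta_b^d\nu(E_{y_b})\le1$ for all large $b$. Then $y_{b+1}^3\nu(E_{y_b})\le Cb^32^{-bd/(d+3)}$ is summable. Together with $g(a)\le a^{-d-1}$ on $[R,\infty)$, this gives $\int g^3\dd\nu<\infty$, which is excluded. So $4^b\nu(\eta_bE_{y_b})>1$ for infinitely many $b$.

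By Lemma \ref{lem:pair} and the independence of the blocks, almost surely for infinitely many $b$ there are $2^b<i<j\le2^{b+1}$ with $g(\|X_i-X_j\|/\eta_b)>y_b$. Let $\iota=(\iota^1,\dots,\iota^m)$. Then
\[
\big\|j\cA_{\eta_b,j}(\iota)(X_i)-(j-1)\cA_{\eta_b,j-1}(\iota)(X_i)\big\|=\frac{g(\|X_i-X_j\|/\eta_b)}{\eta_b^{d+1}}>b2^b .
\]
Hence $\|\cA_{\eta_b,n}(\iota)(X_i)\|>b/4$ for $n=j$ or for $n=j-1$. In both cases $h_n=\eta_b$ and $i\le n$. Since $\cA(\iota)$ is bounded, \eqref{eq:div} follows.

\paragraph{Second case: $\int g^3\dd\nu<\infty$.}
Now \eqref{eq:two} is available with $k=1$, and $\varepsilon_n\to0$. By \eqref{eq:BG} and Proposition \ref{prop:01}, it suffices to find an admissible sequence $(h_n)$ and levels $t_n\ge1$ such that
\begin{equation}\label{eq:goal}
\frac{t_n}{nh_n^{d+1}}\to\infty\qquad\text{and}\qquad\sum_b4^b\nu(A_b)=\infty .
\end{equation}
Let $\gamma:=(d+2)^2$. For an integer $M\ge1$ and a large integer $u$, define the integer $b=b(M,u)$ and the number $\eta=\eta(M,u)$ by
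\[
2^b\le M^{-\gamma}N_u<2^{b+1},\qquad\eta:=M\,(u2^{-b})^{1/(d+2)} .
\]
Since $N_{u+1}\ge2N_u$, for fixed $M$ the integer $b$ is strictly increasing in $u$, and $\eta\to0$ as $u\to\infty$. Each $\theta_u$ is finite and $\sum_u\theta_u=\infty$. We can therefore choose finite intervals of integers $\mathcal U_1,\mathcal U_2,\dots$ one after the other so that:
\begin{itemize}
\item $\sum_{u\in\mathcal U_M}\theta_u\ge M^{3\gamma}$;
\item $\eta(M,u)\le1/(8M)$ for $u\in\mathcal U_M$;
\item the integers $b(M,u)$, $u\in\mathcal U_M$, are positive and exceed all those used for smaller $M$.
\end{itemize}

Let $u\in\mathcal U_M$. Lemma \ref{lem:cover}, applied to $E_{2^u}$ and $N=2^b$, provides ratios $\lambda_1,\dots,\lambda_{2^b}\in[1,4]$. For $n\in(2^b,2^{b+1}]$ set $h_n:=\eta\lambda_{n-2^b}$ and $t_n:=2^u$. For the indices $n$ in none of these blocks, set $h_n:=n^{-1/(d+3)}$ and $t_n:=n$.

On the block of $(M,u)$ we have $\log n\le Cu$. Hence $h_n\le1/(2M)$ and $nh_n^{d+2}\ge M^{d+2}u\ge cM\log n$, and the sequence is admissible. Moreover
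\[
nh_n^{d+1}\le CM^{d+1}(2^bu^{d+1})^{1/(d+2)}\le CM^{d+1-\gamma/(d+2)}\,2^u=Ct_n/M,
\]
which gives the first part of \eqref{eq:goal}.

For the second part, note that $\eta\ge(u/N_u)^{1/(d+2)}=u2^{-u}$ and that $\Phi(E,2^b)\ge(2^b/N_u)\Phi(E,N_u)$. Thus
\begin{align*}
4^b\nu(A_b)&\ge c\,4^b\eta^d\,\Phi(E_{2^u},2^b)\\
&\ge cM^{-3\gamma}N_u^2(u2^{-u})^d\,\Phi(E_{2^u},N_u)=cM^{-3\gamma}\theta_u .
\end{align*}
Each interval $\mathcal U_M$ contributes at least $c$ to the series, which therefore diverges.\hfill$\Box$

\section{Necessity of the tail conditions}\label{sec:tails}

We prove Proposition \ref{prop:tails}. In both examples below, $p$ is the uniform density.

\subsection{The pointwise bound}

Wu and Wu \cite[Example 2.2]{WW} observed that a single value of $K$ matters when a part of $\cM$ of positive volume lies at constant distance from a point. We need this to happen for an open set of points.

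Let $\mathbb S^d$ be the unit sphere of $\R^{d+1}$. Take a smooth function $\psi:\mathbb S^d\to[0,\pi/2]$ equal to $0$ on one open cap and to $\pi/2$ on another. Let $\cM\subset\R^{2d+2}$ be the image of
\[
y\longmapsto2^{-1/2}\big(y\cos\psi(y),\,y\sin\psi(y)\big).
\]
This map is an embedding, since $y$ is recovered by normalizing the sum of the two components. Let $O_1$ and $O_2$ be the images of the two caps. Every point of $O_1$ is at distance exactly $1$ from every point of $O_2$.

Choose a smooth $f\ge0$ equal to $0$ on $O_1$ and to $1$ on $O_2$. Almost surely, for large $n$, there is a vertex in $O_1$ and there are at least $cn$ vertices in $O_2$. Since $\cA(f)=0$ on $O_1$,
\[
D_n(f)\ge c\,h_n^{-d-2}K(1/h_n).
\]
Let $a_l\to\infty$ be arbitrary. Set $h_n:=1/a_l$ for $n_l\le n<n_{l+1}$, where $(n_l)$ increases so fast that $r_n\le h_n^2$. This sequence is admissible. If $D_n(f)\to0$, we get $a_l^{d+2}K(a_l)\to0$. If \eqref{eq:rate} holds, we get $a_l^{d+2+k}K(a_l)=O(1)$. This proves the second claim of the proposition and the first half of \ref{A1}.

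\subsection{The moment condition}

Assume statement \textit{i} of Theorem \ref{th:main}. We have just shown that \eqref{eq:tail} holds. Proposition \ref{prop:test}.ii then gives \ref{A2}, so $g$ is $\nu$-integrable on bounded sets by Lemma \ref{lem:moments}. Take $\cM=\mathbb S^d$ and suppose, for a contradiction, that
\[
W(h):=\int_1^{1\vee(c_1/h)}K(a)a^{d+1+k}\dd a\longrightarrow\infty\qquad(h\to0).
\]
The function $\omega(t):=1\wedge W(2t)^{-1/2}$, with $\omega(0):=0$, is continuous and non-decreasing. Fix $z\in\cM$ and put
\[
f(y):=\chi(\|y-z\|),\qquad\chi(\rho):=\int_0^\rho(\rho-t)^{k+1}\omega(t)\,\dd t .
\]
For $j\le k+2$ we have $\chi^{(j)}(\rho)=o(\rho^{k+2-j})$ as $\rho\to0$. Hence $f\in\cC^{k+2}$, and its derivatives up to order $k+2$ vanish at $z$. In particular $\cA(f)(z)=0$. Also $\chi(\rho)\ge c\,\omega(\rho/2)\rho^{k+2}$.

For $h<c_1/R$, the function $y\mapsto K(\|y-x\|/h)\|y-x\|$ is $\mu$-integrable by \eqref{eq:radial}. So $\cA_h(f)(x):=\E[\cA_{h,n}(f)(x)]$ is well defined. It is continuous in $x$, by rotation invariance of $\mu$ and dominated convergence. Keeping only the points $y$ with $h\le\|y-z\|<c_1$ and using \eqref{eq:radial}, we find for small $h$
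\[
\cA_h(f)(z)\ge c\,h^k\omega(h/2)W(h)=c\,h^kW(h)^{1/2}.
\]

Keep the bandwidth $h$ fixed. Almost surely the sample is dense in $\cM$ and, by the law of large numbers, $\cA_{h,n}(f)(X_j)\to\cA_h(f)(X_j)$ for every $j$. Letting $X_j$ approach $z$, we see that $\liminf_nD_n(f)\ge\cA_h(f)(z)$ almost surely. We can thus choose an increasing sequence $(n_l)$ such that, with $h_n:=1/l$ for $n_l\le n<n_{l+1}$, we have $r_n\le h_n^2$ and
\[
\P\Big(D_{n_l}(f)\ge\tfrac c2\,l^{-k}W(1/l)^{1/2}\Big)\ge1-2^{-l}
\]
for all large $l$. This sequence is admissible, and by the Borel-Cantelli lemma $D_n(f)/(r_n+h_n^k)$ is almost surely unbounded. This contradicts statement \textit{i}, and Proposition \ref{prop:tails} is proved.\hfill$\Box$

{\footnotesize
\begin{thebibliography}{99}
\bibitem{ABP} A. Auffinger, G. Ben Arous and S. P\'ech\'e. Poisson convergence for the largest eigenvalues of heavy tailed random matrices. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.} 45 (2009).
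\bibitem{BP} E. Bae and W. Polonik. Kernel smoothing on manifolds. arXiv:2601.16777 (2026).
\bibitem{BRT} M. Belkin, A. Rakhlin and A. B. Tsybakov. Does data interpolation contradict statistical optimality? \emph{Proc. AISTATS} (2019).
\bibitem{BLM} S. Boucheron, G. Lugosi and P. Massart. \emph{Concentration Inequalities}. Oxford University Press, 2013.
\bibitem{CGT} J. Calder and N. Garc\'ia Trillos. Improved spectral convergence rates for graph Laplacians on $\varepsilon$-graphs and $k$-NN graphs. \emph{Appl. Comput. Harmon. Anal.} 60 (2022).
\bibitem{CTW} X. Cheng, Y. Tan and N. Wu. Improved convergence rate of kNN graph Laplacians: differentiable self-tuned affinity. arXiv:2410.23212.
\bibitem{GK} E. Gin\'e and V. Koltchinskii. Empirical graph Laplacian approximation of Laplace-Beltrami operators: large sample results. \emph{IMS Lecture Notes Monogr. Ser.} 51 (2006), 238--259.
\bibitem{GNT} H. Gu\'erin, D.-T. Nguyen and V. C. Tran. Strong uniform convergence of Laplacians of random geometric and directed kNN graphs on compact manifolds. arXiv:2212.10287 (2022).
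\bibitem{HAL} M. Hein, J.-Y. Audibert and U. von Luxburg. Graph Laplacians and their convergence on random neighborhood graphs. \emph{J. Mach. Learn. Res.} 8 (2007), 1325--1368.
\bibitem{Shepard} D. Shepard. A two-dimensional interpolation function for irregularly-spaced data. \emph{Proc. 23rd ACM National Conference} (1968).
\bibitem{Singer} A. Singer. From graph to manifold Laplacian: the convergence rate. \emph{Appl. Comput. Harmon. Anal.} 21 (2006).
\bibitem{THJ} D. Ting, L. Huang and M. I. Jordan. An analysis of the convergence of graph Laplacians. \emph{Proc. ICML} (2010).
\bibitem{WW} H.-T. Wu and N. Wu. Strong uniform consistency with rates for kernel density estimators with general kernels on manifolds. arXiv:2007.06408.
\end{thebibliography}
}

\appendix

\section{Two probabilistic inequalities}

The first one is Bernstein's inequality, see \cite[Th.~2.10]{BLM}.

\begin{lemma}\label{lem:bern}
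If $|\varphi|\le\tau$ and $\E[\varphi(X_1)^2]\le\sigma^2$, then for all $\ell>0$,
\[
\P\big(|S_n(\varphi)|>\sigma\sqrt{2n\ell}+\tau\ell\big)\le2e^{-\ell}.
\]
\end{lemma}

\begin{lemma}\label{lem:pair}
There is $c_2\in(0,c_1)$ such that for every Borel set $A\subset(0,c_2)$ and every integer $N\ge2$,
\[
c\min\big(1,N^2\nu(A)\big)\le\P\big(\exists\,i<j\le N:\ \|X_i-X_j\|\in A\big)\le CN^2\nu(A).
\]
\end{lemma}

\begin{proof}
Choose $z$ with $p(z)>0$, and $c_2$ such that $p\ge p(z)/2$ within distance $2c_2$ of $z$. By \eqref{eq:radial}, $\P(\|x-X_1\|\in A)$ is at most $C\nu(A)$ for all $x$, and at least $c\nu(A)$ when $\|x-z\|<c_2$. So the number $Y$ of pairs whose distance lies in $A$ satisfies $cN^2\nu(A)\le\E[Y]\le CN^2\nu(A)$. This gives the upper bound.

Two distinct pairs both have their distance in $A$ with probability at most $C\nu(A)^2$. This follows from independence if they are disjoint, and from conditioning on the common point otherwise. Hence $\E[Y^2]\le\E[Y]+C\E[Y]^2$. When $\nu(A)>0$, the lower bound follows from $\P(Y>0)\ge\E[Y]^2/\E[Y^2]$.
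\end{proof}

\section{Some estimates on the functional $\Phi$}

The lower bound in the next lemma is the classical argument of covering by random translates, applied in the multiplicative group $(0,\infty)$.

\begin{lemma}\label{lem:cover}
Let $E\subset(0,\infty)$ be a bounded Borel set and $N\ge1$ an integer. For all $\lambda_1,\dots,\lambda_N\in[1,4]$, we have $\nu(\bigcup_i\lambda_iE)\le C\Phi(E,N)$. For some $\lambda_1,\dots,\lambda_N\in[1,4]$, we have $\nu(\bigcup_i\lambda_iE)\ge c\Phi(E,N)$. The constants depend only on $d$.
\end{lemma}

\begin{proof}
The set $\bigcup_i\lambda_i(E\cap I_l)$ is contained in $[2^l,2^{l+3})$, and its measure is also at most $4^dN\nu(E\cap I_l)$. Summing over $l$ gives the upper bound.

For the lower bound, draw the $\lambda_i$ independently with density $1/(\lambda\log4)$ on $[1,4]$. If $a\in I_{l+1}$, then $I_l\subset[a/4,a]$, so
\[
\pi(a):=\P(a\in\lambda_1E)\ge\frac1{\log4}\int_{E\cap I_l}\frac{\dd t}t\ge c\,2^{-ld}\nu(E\cap I_l).
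\]
The point $a$ is covered with probability $1-(1-\pi(a))^N\ge\frac12\min(1,N\pi(a))$. Integrating over $I_{l+1}$ against $\nu$ and summing over $l$ gives $\E[\nu(\bigcup_i\lambda_iE)]\ge c\Phi(E,N)$. Some realization is at least as large as this expectation.
\end{proof}

\begin{lemma}\label{lem:moments}
Under \eqref{eq:tail}, both implications in \eqref{eq:sandwich} hold. In particular, \ref{A2} implies $\int g^3\dd\nu<\infty$. The second implication is an equivalence if $K$ is non-increasing, and the first one is an equivalence if $g$ is bounded near $0$.
\end{lemma}

\begin{proof}
For $\gamma,\kappa>0$ and $t>2$, the sum of $2^{\gamma u}u^{-\kappa}$ over the integers $u\ge1$ with $2^u<t$ is comparable to $t^\gamma(\log t)^{-\kappa}$. By Tonelli's theorem,
\[
\sum_{u\ge1}\frac{2^{\gamma u}}{u^\kappa}\,\nu(E_{2^u})<\infty\iff\int_{E_2}\frac{g^\gamma}{(\log g)^\kappa}\,\dd\nu<\infty .
\]
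The two implications now follow from $c\nu(E)\le\Phi(E,N)\le N\nu(E)$. Outside $E_2$, the function $g^3$ is $\nu$-integrable by \eqref{eq:tail}, so \ref{A2} implies $\int g^3\dd\nu<\infty$.

Suppose that $K$ is non-increasing. If $E_t$ meets $I_l$, then $I_{l-1}\subset E_{t/4}$. Hence $\Phi(E_t,N)\le C\nu(E_{t/4})$ for all $N$, which reverses the second implication.

Suppose that $g$ is bounded near $0$. For large $u$, the sets $E_{2^u}$ meet only a fixed finite family of intervals $I_l$. Assumption \ref{A2} forces $\Phi(E_{2^u},N_u)\to0$, so that $\Phi(E_{2^u},N_u)=N_u\nu(E_{2^u})$ for large $u$. This reverses the first implication.
\end{proof}

\end{document}
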